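# On the Common Randomness Needed for Average-Cost Optimality in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization is usually thought to help a cooperative team only when the team faces constraints, and then one lottery over a few pure policy-profiles is enough. We show that this fails under the long-run average cost criterion, even without constraints. For partially observed multi-agent systems with finitely many states, observations and actions, we prove three results. *i)* If each agent's observation takes at most $M$ values, then $O(M^t)$ common random bits by time $t$ always suffice, and this exponent is sharp. For all $\delta,\eta\in(0,1)$ there is a two-agent system with costs in $\{0,1\}$ in which a behavioral coordination policy has average cost $0$, while any average cost below $1-\eta$ requires $M^{(1-\delta)t}$ common bits for all large $t$, even with unlimited private randomness. *ii)* Every behavioral coordination policy of every finite system is, up to equality of occupation measures, the only optimal behavior in some finite unconstrained system with two more agents. *iii)* Growth rates ranging from bounded to exponential all occur as the exact requirement of some finite system. With one agent, by contrast, pure policies are known to be $\epsilon$-optimal.

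## I. Introduction

The common information approach [2] describes a team through a coordinator who issues prescriptions, that is, tables assigning an action to each private history. Khan and Subramanian [1] compared the ways in which a team can randomize. They showed that a coordinator who draws prescriptions at random generates the same occupation measures as a joint lottery over pure policy-profiles. One use they name for this equivalence is finding how few randomizations an optimal coordinator needs. A prescription at time $t$ has exponentially many entries, so the class they identified can consume a great deal of common randomness. This paper asks how much of it optimality can require under the undiscounted infinite-horizon criterion, which the optimization problem of [1] leaves out.

The known answers are all small. For finite-horizon or discounted cost without constraints, no randomization is needed [3], [4]. With $K$ constraints, a Carathéodory argument leaves one lottery over $K+1$ pure profiles; see [5], [6] for results of this kind. For average cost, a unichain MDP needs at most $K$ randomizations [7]. For a finite unconstrained POMDP, Rosenberg, Solan and Vieille [8] asked whether pure policies are $\epsilon$-optimal in the long run. Venel and Ziliotto [9] proved that they are, and even finite memory suffices [10]. Common randomness is known to matter when a team has an opponent [11] or restricted memory [12]. We know of no earlier finite, unconstrained team with perfect recall in which any randomization lowers the optimal cost. Our contributions are as follows.

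- *i)* Section IV shows that two agents can need $M^{(1-\delta)t}$ common bits by time $t$, and that with fewer they do almost as badly as possible (Theorem 2). This matches the exponent of the general upper bound (Proposition 1).
- *ii)* Section V identifies the functionals of occupation measures that arise as average costs (Theorem 3). It follows that every behavioral coordination policy is indispensable for some finite problem (Theorem 4), which is a converse to the equivalence in [1]. The required amount of common randomness can also be prescribed exactly (Corollary 1).

Both rest on a construction in Section III, in which a finite-state system uses its agents' memories to audit their past play. The idea that a finite automaton can keep an authenticated tape with two separated provers is due to Feige and Shamir [13]; see [14] for an exposition. Our version runs forever, records the play as it happens, and hides the stored data and follows a fixed reading schedule so that the two agents cannot communicate through it. The tags are one-time authentication codes in the style of [15]. Storing an arbitrary sequence in the bias of a coin is an idea from [16], combined with two provers in [14].

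## II. System Model and Preliminaries

### A. System Model

We use the model of [1], with finite spaces and no constraint costs. A *finite system* is a tuple $\mathcal J=(N,\mathcal S,\mathcal O,\mathcal A,\mathcal P_{tr},c,P_1)$.

- **Dynamics:** $(S_1,O_1)\sim P_1$ and $(S_{t+1},O_{t+1})\sim\mathcal P_{tr}(\cdot\mid S_t,A_t)$. We regard these draws as functions of an i.i.d. noise sequence.
- **Information:** $O_t=O_t^{(0:N)}$ and $A_t=A_t^{(1:N)}$. Agent $n$ sees the common observation $O_t^{(0)}$ and her private observation $O_t^{(n)}$, and has perfect recall.
- **Immediate cost:** the team pays $c(S_t,A_t)$, which it does not observe.

**Definition 1 (Mechanism and budget).** A *mechanism* $x$ consists of a process $W=(W_t)_{t\ge1}$ of countably valued common random variables, private seeds $\zeta^{(n)}$ uniform on $[0,1]$, and measurable rules
$$A_t^{(n)}=g_t^{(n)}\big(O_{1:t}^{(0)},O_{1:t}^{(n)},W_{1:t},\zeta^{(n)}\big).$$
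The process $W$, the seeds and the system noise are mutually independent. The *budget* of $x$ at time $t$ is the Shannon entropy $\beta_t(x):=\mathsf H(W_{1:t})$, in bits.

Pure and behavioral decentralized policy-profiles have budget zero. A finite lottery over such profiles has bounded budget.

### B. Optimization Problem

Let $e_t(x):=\mathbb E^x[c(S_t,A_t)]$. The team minimizes one of
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Te_t(x),\qquad \limsup_{\alpha\uparrow1}\,(1-\alpha)\sum_{t=1}^\infty\alpha^{t-1}e_t(x).\tag{1}$$
We write $C(x)$ for either one. All theorems below hold for both.

### C. Preliminaries

Let $\mathbf p(x)$ be the law of $(O_t,A_t)_{t\ge1}$. Its finite-dimensional marginals are the undiscounted occupation measure of [1]. It determines every $e_t(x)$, because the conditional law of $S_t$ given $(O_{1:t},A_{1:t})$ does not depend on $x$.

A *joint mixture* is a probability measure on pure policy-profiles. Under a *behavioral coordination policy*, a coordinator draws the prescriptions $\Gamma_t$ from a law that depends on $(O^{(0)}_{1:t},\Gamma_{1:t-1})$. When observations are finite, these two classes generate the same set of laws $\mathbf p$ [1, Proposition 3 and Theorem 5].

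**Proposition 1.** *Mechanisms, joint mixtures and behavioral coordination policies generate the same laws $\mathbf p$. If each pair $(O_t^{(0)},O_t^{(n)})$ takes at most $M\ge2$ values, then each such law is generated by a mechanism with*
$$\beta_t(x)\le 2M^t\log_2|\mathcal A|\quad\text{for all }t.$$

*Proof.* Fixing $W$ and the seeds turns a mechanism into a pure profile, so every mechanism is a joint mixture. Conversely, draw a pure profile from a joint mixture. It expresses each agent's action at time $t$ as a function of her observations. Let $W_t$ list these $N$ functions. Then $W_t$ takes at most $|\mathcal A|^{M^t}$ values, and $\sum_{s\le t}M^s\le2M^t$. The claim about coordination policies now follows from [1]. ∎

**Lemma 1.** *Let $t_1<t_2<\cdots$ satisfy $t_{j+1}/t_j\to\infty$, and let $e_t=\phi_j\in[0,1]$ for $t_j\le t<t_{j+1}$. Then both quantities in (1) equal $\limsup_j\phi_j$.*

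*Proof.* Both are at most $\limsup_te_t$. For the reverse inequality take $T=t_{j+1}-1$, or $1-\alpha=(t_jt_{j+1})^{-1/2}$. In either case the weight of $[t_j,t_{j+1})$ tends to one. ∎

*Roadmap.* Theorem 1 turns a sequence of tests on the play into the cost of a finite system. Section IV applies it to tests that detect a shortage of common randomness. Section V applies it to tests that detect any departure from a given law.

## III. Audited Systems

### A. System Model

The construction takes the following data.

- **Base system:** a finite system with trajectory $(S_t,O_t,A_t)$, whose cost is ignored. It may be trivial, with one state and no agents.
- **Custodians:** two additional agents, $\mathsf a$ and $\mathsf b$. They affect neither the base dynamics nor the base agents' observations.
- **Challenges and responses:** let $\mathbb F$ be a field of prime order $q$, let $L\ge0$, and let $\mathcal B$ be a finite set. At time $t$, custodian $\mathsf a$ sees a fresh uniform *challenge* $X_t\in\mathbb F^L$. Each custodian $n$ chooses a *response* $B_t^n\in\mathcal B$.
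- **Tests:** the *record* at time $t$ is $R_t=(X_t,S_t,O_t,A_t,B_t^{\mathsf a},B_t^{\mathsf b})$, with values in a finite set $\mathcal R$. The *tests* are maps $f_j:\mathcal R^{k_j}\to\{0,1\}$, $j\ge1$. They are assumed *computable*: some program prints $k_j$ and the table of $f_j$ on input $j$.

We first evaluate the tests with a finite automaton that can consult a reliable log.

**Definition 2 (Monitor).** The *log* is the sequence of entries $(R_t,Y_t)$, where $Y_t$ belongs to a finite work alphabet $\mathcal Y$. A *monitor* is a deterministic finite automaton with two heads on the log, both starting at entry 1. At time $t$ it may read the entry under one head and advance that head by one. It then writes $Y_t$ and changes state. One bit $Z_t$ of its state at time $t$ is its output.

The monitor *runs* the tests if there are times $t_1<t_2<\cdots$ with $t_{j+1}/t_j\to\infty$ such that, for every sequence of records:

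(a) the head used and the index read at time $t$, if any, depend only on $t$, and that index is less than $t$;

(b) $Z_t=f_j(R_{1:k_j})$ for $t_j\le t<t_{j+1}$.

**Proposition 2.** *There is a single finite alphabet $\mathcal Y$ such that every computable sequence of tests, over any finite $\mathcal R$, is run by a monitor with work alphabet $\mathcal Y$.*

*Proof.* We use one fixed Turing machine with a one-way infinite tape. After an end marker, a read-only track holds a self-delimiting program for the tests, followed by fixed-length binary codes of $R_1,R_2,\dots$. In round $j$ the machine:

1. runs the program to print the table of $f_j$;
2. compares the code of $R_{1:k_j}$ with every line of the table, keeping the outcomes in flags that do not affect its head movements;
3. sets its output bit to the matching value, at step $n_j$, say;
4. idles for at least $2^{s_j^2}$ steps, where $s_j$ is the number of cells visited by step $n_j$.

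The numbers $n_j$ and $s_j$ do not depend on the records. No configuration repeats, since otherwise the round counter would be bounded. Hence $n_j\le 2^{O(s_j)}$, and so $n_{j+1}/n_j\to\infty$.

Let $y^r$ list the first $r$ cells after $r-1$ steps, with the machine's state written in the scanned cell. The monitor writes $y^1\#y^2\#y^3\cdots$, over an alphabet that depends only on the fixed machine. It writes $y^1$ at time 1. Stage $r$ lasts $r+2$ time-steps and writes $\#y^{r+1}$.

During the first $r+1$ steps of stage $r$, the first head reads $y^r\#$. So when $y_i^{r+1}$ is due, the monitor has just seen those of $y^r_{i-1},y^r_i,y^r_{i+1}$ that exist. They determine $y_i^{r+1}$, except that the last letter also needs the next bit of the read-only track. The monitor keeps the program and the unused bits of one record in its finite memory. When these run out, the second head reads the next record in the last step of the stage. This schedule satisfies (a).

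At the end of each stage, the monitor copies the machine's output bit to its own. Then (b) holds with $t_j\sim n_j^2/2$. ∎

A finite system cannot store the log, so the custodians store it. Assume
$$q>L+6,\qquad q\ge q_0:=|\mathcal S||\mathcal O||\mathcal A||\mathcal B|^2|\mathcal Y|.$$
The number $q_0$ depends neither on $L$ nor on the tests. Encode $(S_t,O_t,A_t,B_t^{\mathsf a},B_t^{\mathsf b},Y_t)$ injectively as $D_t\in\mathbb F$, so that entry $t$ is $(X_t,D_t)$. The *audited system* with penalty $\bar c\ge1$ works as follows.

- **Keys:** the system draws independent uniform pads $U_t\in\mathbb F$ and keys $\Theta_t^n=(\theta_t^n,\omega_t^n)\in\mathbb F^2$, for $n\in\{\mathsf a,\mathsf b\}$. The *tag* of $p\in\mathbb F^d$ under a key $(\theta,\omega)$ is $\omega+\sum_{r=1}^dp_r\theta^r$.
- **Writing:** the *packet* $\Pi_t^n$ consists of a payload $Q_t^n$ and its tag under $\Theta_t^n$, where
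$$Q_t^{\mathsf a}=(X_t,\;D_t+U_t,\;\Theta_{t+1}^{\mathsf b})\in\mathbb F^{L+3},\qquad Q_t^{\mathsf b}=(U_t,\;\Theta_{t+1}^{\mathsf a})\in\mathbb F^3 .$$
At time $t+1$, custodian $\mathsf b$ privately observes $\Pi_t^{\mathsf b}$. Custodian $\mathsf a$ privately observes $X_{t+1}$ and the four coordinates of $\Pi_t^{\mathsf a}$ other than $X_t$. At time 1, zeros replace the packets. The two private observation spaces thus have sizes $q^4$ and $q^{L+4}$.
- **Reading:** a custodian's action consists of her response and a *report*, which is any element of her packet space. Each head stores a pair of keys, initially $(\Theta_1^{\mathsf a},\Theta_1^{\mathsf b})$. When a head reads, the tags of both reports are checked against its keys, and a failure raises a permanent *alarm*. The monitor receives the entry decoded from the reports, and the head's keys are replaced by those in the reported payloads. On malformed input the monitor behaves in any fixed way.
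- **Immediate cost:** the cost at time $t$ is $\bar c$ if the alarm is on, and $Z_t$ otherwise.

This is a finite system. Its state consists of $(S_t,O_t,X_t,\Theta_t^{\mathsf a},\Theta_t^{\mathsf b})$, the monitor's state, the heads' keys and the alarm bit. Its cost depends only on the state.

A mechanism is *truthful* if both custodians report their packets $\Pi_i^n$ whenever entry $i$ is read. They can do so by Definition 2(a). For a general mechanism, the *ideal run* uses the same random variables and the same rules $g_t^{(n)}$, but the system replaces each report by the true packet. We write $R_t^\circ$ and $Z_t^\circ$ for the records and outputs of the ideal run.

### B. Analytic and Structural Results

**Theorem 1.** *Let $\chi:=\min\{1,\ \bar c\,(1-(L+6)/q)\}$. For every mechanism $x$ of the audited system and all $t_j\le t<t_{j+1}$,*
$$e_t(x)\ge\chi\,\mathbb E\big[f_j(R^\circ_{1:k_j})\big].$$
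*If $x$ is truthful, then $e_t(x)=\mathbb E[f_j(R_{1:k_j})]$.*

*Proof.* Let $\tau^n$ be the first reading time in the ideal run at which the rule of custodian $n$ produces a false report. Let $\tau=\min(\tau^{\mathsf a},\tau^{\mathsf b})$. The actual and ideal runs agree up to and including the choice of actions at time $\tau$. On $\{\tau\ge t\}$, the cost at time $t$ is therefore $Z_t^\circ$. By Lemma 3 below,
$$e_t(x)\ge\mathbb E\big[Z_t^\circ\,\mathbb 1[\tau\ge t]\big]+\bar c\Big(1-\frac{L+6}q\Big)\mathbb P(\tau<t)\ge\chi\,\mathbb E[Z_t^\circ].$$
For a truthful mechanism, $\tau=\infty$. Both claims now follow from Definition 2(b). ∎

Let $\Omega$ collect $W$, all private seeds, all challenges and the base noise. It determines the base trajectory. A symbol without a time index denotes the whole sequence.

**Lemma 2.** *In the ideal run, $\theta^n$ is independent of $(\Omega,\Pi^n)$ for each custodian $n$. Moreover, $\Omega$, $\Pi^{\mathsf b}$, $\theta^{\mathsf b}$ and $\Theta_1^{\mathsf a}$ are mutually independent.*

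*Proof.* Given $(\Omega,U,\Theta^{\mathsf a},\theta^{\mathsf b})$, the tags of $\mathsf b$ are fixed shifts of the variables $\omega_t^{\mathsf b}$, so they are i.i.d. uniform. Her payloads consist of $U$ and $\Theta^{\mathsf a}_{2:\infty}$. This proves the second claim, and the first claim for $\mathsf b$.

Now fix $\Omega$ and all keys. Then $D_t$ is a function of $U_{1:t-1}$, so the variables $V_t:=D_t+U_t$ are i.i.d. uniform. Thus $V$ is independent of $(\Omega,\Theta^{\mathsf a},\Theta^{\mathsf b})$, and $\Omega,V,\Theta^{\mathsf b},\theta^{\mathsf a},\omega^{\mathsf a}$ are mutually independent. The first three determine the payloads of $\mathsf a$. Given the first four, her tags are i.i.d. uniform. This proves the first claim for $\mathsf a$. ∎

**Lemma 3.** *The probability that $\tau<t$ and the alarm is off at time $t$ is at most $\frac{L+6}{q}\,\mathbb P(\tau<t)$.*

*Proof.* Work in the ideal run and condition on $(\Omega,\Pi^n)$. This fixes $\tau^n$. If $\tau^n<t$, it also fixes the index $i$ read at time $\tau^n$, the true packet $(p,z)$, and the report $(\hat p,\hat z)\ne(p,z)$. The report has a valid tag under $\Theta_i^n$ exactly when
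$$\sum_r(\hat p_r-p_r)(\theta_i^n)^r-(\hat z-z)=0.$$
The left side is a nonzero polynomial in $\theta_i^n$, of degree at most $L+3$ for $\mathsf a$ and at most $3$ for $\mathsf b$. By Lemma 2, $\theta_i^n$ is conditionally uniform. Let $G^n$ be the event that $\tau^n<t$ and this tag is valid. Then
$$\mathbb P(G^{\mathsf a}\cup G^{\mathsf b})\le\frac{L+3}q\,\mathbb P(\tau^{\mathsf a}<t)+\frac3q\,\mathbb P(\tau^{\mathsf b}<t)\le\frac{L+6}q\,\mathbb P(\tau<t).$$
In the actual run, all reports before $\tau$ are true, so the head used at time $\tau$ holds the true keys. Hence the alarm is raised on $\{\tau<t\}\setminus(G^{\mathsf a}\cup G^{\mathsf b})$. ∎

## IV. Two-Agent Teams and their Common Randomness

### A. System Model

Fix an integer $M\ge2$ and $\delta,\eta\in(0,1)$, and put $\epsilon=\eta/4$. Take the trivial base system, so that the custodians are the only agents, and set $\bar c=1$. Choose, in this order,
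$$|\mathcal B|\ge1/\epsilon,\qquad L\ge5/\delta,\qquad\text{a prime }q\ge\max\{M,\ q_0,\ (L+6)/\epsilon\}.$$
Then $\chi\ge1-\epsilon$. Let $m=q^L$ be the number of possible challenges.

Number the nonempty words over $\mathbb F^L$ as $1,2,\dots$, first by length and then lexicographically. Let $\iota(w)$ be the number of $w$, and note that $\iota(w)\ge|w|$. The responses of $\mathsf b$ spell out one table for each $t$:
$$F_t:(\mathbb F^L)^t\to\mathcal B,\qquad F_t(w):=B^{\mathsf b}_{\iota(w)}.$$
For every $t$, and every set $\mathcal E$ containing at most a fraction $1/t$ of all such tables, include the test
$$f_{t,\mathcal E}:=\mathbb 1\big[\,B_t^{\mathsf a}\ne F_t(X_{1:t})\ \text{ or }\ F_t\in\mathcal E\,\big].\tag{2}$$
There are finitely many tests for each $t$. Listed by increasing $t$, they form a computable sequence $(f_j)$.

Thus $\mathsf a$ must announce at time $t$ one entry of a table that $\mathsf b$ writes out much later. Since $\mathsf b$ never learns which entry was requested, the table must essentially be agreed on by time $t$. The sets $\mathcal E$ penalize any attempt to choose it from a short list.

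Finally, we reduce the observation alphabets to size $M$. Let $\Lambda=\lceil(L+4)\log_Mq\rceil$, and replace each time-step by $\Lambda$ sub-steps. Each observation is delivered as $\Lambda$ digits in base $M$. Only the actions of the last sub-step count, and the cost of the state is charged in every sub-step. Call the resulting system $\mathcal J^\star$.

### B. Analytic and Structural Results

**Theorem 2.** *For every $M\ge2$ and $\delta,\eta\in(0,1)$, the finite system $\mathcal J^\star$ has two agents, no common observation, private observations with $M$ values, rational transition probabilities and costs in $\{0,1\}$. Moreover:*

*(A) some behavioral coordination policy $v$ has $e_t(v)\to0$, and hence $C(v)=0$;*

*(B) every mechanism $x$ with $C(x)<1-\eta$ satisfies $\beta_t(x)\ge M^{(1-\delta)t}$ for all sufficiently large $t$.*

*Proof.* The listed properties hold by construction. Every mechanism of the audited system can be played in $\mathcal J^\star$, with each expected cost repeated $\Lambda$ times. So (A) follows from Lemma 4 below and Proposition 1.

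For (B), suppose that $\beta_s(x)<M^{(1-\delta)s}$ for infinitely many $s$. Grouping the common variables in blocks of $\Lambda$ gives a mechanism $x'$ of the audited system, with $\beta_t(x')=\beta_{\Lambda t}(x)$. The expected costs of $x$ are those of $x'$, each repeated $\Lambda$ times.

Since $q\ge M$, we have $M^\Lambda\le q^{L+5}$. For the values $s$ above and $t=\lfloor s/\Lambda\rfloor$,
$$\beta_t(x')\le\beta_s(x)\le q^{(1-\delta)(L+5)(t+1)}.$$
This is $o(m^t)$, because $(1-\delta)(L+5)<L$. Lemma 5 below, Theorem 1 and Lemma 1 then give $C(x)\ge(1-\epsilon)(1-3\epsilon)\ge1-\eta$. ∎

**Lemma 4.** *Some mechanism $x$ of the audited system has $e_t(x)\to0$.*

*Proof.* Let $\Phi_w$ be i.i.d. uniform on $\mathcal B$, indexed by the nonempty words, and let $W_t=(\Phi_w)_{|w|=t}$. Custodian $\mathsf a$ responds $\Phi_{X_{1:t}}$ at time $t$. Custodian $\mathsf b$ responds $\Phi_w$ at time $\iota(w)$, which is possible since $\iota(w)\ge|w|$. Both report truthfully. Then $B_t^{\mathsf a}=F_t(X_{1:t})$ and $F_t$ is uniform, so $\mathbb E[f_{t,\mathcal E}]\le1/t$. Apply Theorem 1. ∎

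**Lemma 5.** *If a mechanism $x$ of the audited system has $\liminf_t\beta_t(x)/m^t=0$, then*
$$\limsup_j\mathbb E\big[f_j(R^\circ_{1:k_j})\big]\ge1-3\epsilon.$$

*Proof.* All variables refer to the ideal run. Define
$$\mathcal G:=\sigma(W,\zeta^{\mathsf b},\Pi^{\mathsf b}),\qquad \Xi_t:=(W_{1:t},\Pi^{\mathsf b}_{1:t},B^{\mathsf b}_{1:t}),\qquad \Psi:=(\zeta^{\mathsf a},\Theta_1^{\mathsf a},\theta^{\mathsf b}).$$
The $\sigma$-algebra $\mathcal G$ contains everything that $\mathsf b$ ever knows, so $F_t$ and $\Xi_t$ are $\mathcal G$-measurable. By Lemma 2, $X$, $\Psi$ and $\mathcal G$ are mutually independent.

*Step 1: the chance of a match.* The pair $(\Xi_t,\Psi)$ contains $U_{1:t}$ and $\Theta^{\mathsf a}_{1:t}$. It also determines $\Theta^{\mathsf b}_{1:t}$, since each tag of $\mathsf b$ can be solved for $\omega_s^{\mathsf b}$. By induction on $s\le t$, the triple $(X_{1:t},\Xi_t,\Psi)$ therefore determines $B_s^{\mathsf a}$ and $D_s$, and also $\Pi_s^{\mathsf a}$ when $s<t$. In particular, $B_t^{\mathsf a}=\psi(X_{1:t},\Xi_t,\Psi)$ for a measurable $\psi$.

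For a value $\xi$ of $\Xi_t$ and a table $F$, put
$$\rho_\xi(b\mid w):=\mathbb P\big(\psi(w,\xi,\Psi)=b\big),\qquad \mathrm{sc}_\xi(F):=m^{-t}\sum_{|w|=t}\rho_\xi\big(F(w)\mid w\big).$$
Independence gives
$$\mathbb P\big(B_t^{\mathsf a}=F_t(X_{1:t})\,\big|\,\mathcal G\big)=\mathrm{sc}_{\Xi_t}(F_t).\tag{3}$$

*Step 2: few values of $\Xi_t$ matter.* We have
$$\mathsf H(\Xi_t)\le h_t:=\beta_t(x)+t\log_2(q^4|\mathcal B|).$$
Let $\mathcal T_t$ be the set of $\xi$ with $\mathbb P(\Xi_t=\xi)\ge2^{-h_t/\epsilon}$. Then $|\mathcal T_t|\le2^{h_t/\epsilon}$. Markov's inequality, applied to the information content of $\Xi_t$, gives $\mathbb P(\Xi_t\notin\mathcal T_t)\le\epsilon$.

*Step 3: few tables have a good score.* Let
$$\mathcal E_t:=\{F:\ \mathrm{sc}_\xi(F)\ge2\epsilon\text{ for some }\xi\in\mathcal T_t\}.$$
For fixed $\xi$ and a uniformly random table $F$, the score is an average of $m^t$ independent $[0,1]$-valued variables. Each has mean $1/|\mathcal B|\le\epsilon$. By Hoeffding's inequality and a union bound, the fraction of tables in $\mathcal E_t$ is at most
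$$2^{h_t/\epsilon}\exp(-2\epsilon^2m^t).$$
Since $\liminf_th_t/m^t=0$, this is at most $1/t$ for infinitely many $t$.

For each such $t$, the test $f_{t,\mathcal E_t}$ is in the list (2). It equals zero only if there is a match and $F_t\notin\mathcal E_t$. By (3),
$$\mathbb P(f_{t,\mathcal E_t}=0)\le\mathbb P(\Xi_t\notin\mathcal T_t)+\mathbb E\Big[\mathrm{sc}_{\Xi_t}(F_t)\,\mathbb 1[\Xi_t\in\mathcal T_t,\ F_t\notin\mathcal E_t]\Big]\le3\epsilon.\qquad∎$$

**Remark 1.** Theorem 2 has the following consequences and limits.

1. In $\mathcal J^\star$, every pure or behavioral policy-profile costs at least $1-\eta$, and so does every finite mixture of them. Hence the theorem of [9] fails for two agents.
2. Without common observations, a behavioral coordination policy is a mechanism with $W_t=\Gamma_t$. To cost less than $1-\eta$, it must give positive probability to at least $2^{M^{(1-\delta)t}}$ prescription sequences of length $t$, for all large $t$.
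3. For each fixed horizon or discount factor, a pure profile is optimal. For a fixed horizon $T$, sampling as in [17] even approximates any joint mixture with $O(T)$ common bits. The exponential budget is needed when one mechanism must serve all long horizons, as the policy in (A) does.

## V. Coordination Policies as Unique Optima

### A. System Model

Let $\mathcal J$ be any finite system. Add to its state two hidden i.i.d. coin sequences, independent of each other and of the rest of the system: $I_t$ with mean $\lambda$, and $J_t$ with mean $1/2$. An *extension* of $\mathcal J$ is an audited system over this base with
$$L=0,\qquad|\mathcal B|=1,\qquad\bar c=2,\qquad q\ge\max\{q_0,12\}.$$
It has two more agents than $\mathcal J$, and its costs lie in $\{0,1,2\}$. The original agents keep their dynamics and information. In an extension, $\chi=1$ and $R_t^\circ=R_t$.

For a mechanism $x$ of an extension, let $\underline x$ be the mechanism of $\mathcal J$ obtained by dropping the custodians. Every mechanism of $\mathcal J$ equals $\underline x$ for some truthful $x$ with the same budget.

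### B. Analytic and Structural Results

The next theorem needs no computability assumption.

**Theorem 3.** *Let $\varphi_j:(\mathcal O\times\mathcal A)^{l_j}\to[0,1]$, $j\ge1$, be arbitrary functions of finite initial segments of the play of $\mathcal J$. There is an extension of $\mathcal J$ in which every mechanism $x$ satisfies*
$$C(x)\ge\limsup_{j\to\infty}\mathbb E^{\underline x}[\varphi_j],$$
*with equality when $x$ is truthful.*

*Proof.* Round the values of $\varphi_j$ down to multiples of $2^{-j}$, which does not change the right side. Write $l_j$ and the table of $\varphi_j$ as a self-delimiting binary block of length at least $l_j$. Concatenate the blocks into $z_1z_2\cdots$, and set $\lambda=\sum_iz_i4^{-i}$.

Let $j(r)$ be the number of complete blocks in $z_{1:r}$. It is nondecreasing and takes every positive integer value. Whenever $j(r)\ge1$, both $j(r)$ and $l_{j(r)}$ are at most $r$.

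Each prefix of length $r$ confines $\lambda$ to an interval of length $4^{-r}/3$, and distinct intervals are at least $\frac23 4^{-r}$ apart. Test $f_r$ estimates $z_{1:r}$ by choosing the interval nearest to the mean of $I_1,\dots,I_{32^r}$. By Chebyshev's inequality, the estimate is wrong with probability at most $\frac94 2^{-r}$.

The test then evaluates the last complete table in its estimate on the recorded play. It returns 1 if this value exceeds $\sum_{i\le r}J_i2^{-i}$. It returns 0 otherwise, and also if the estimate contains no valid block. These tests are computable, since the functions $\varphi_j$ enter only through $\lambda$.

The coins are independent of the original agents' play. Hence, whenever $j(r)\ge1$,
$$\big|\mathbb E[f_r]-\mathbb E^{\underline x}[\varphi_{j(r)}]\big|\le\tfrac94\,2^{-r}.$$
Theorem 1 and Lemma 1 complete the proof. ∎

**Remark 2.** Conversely, the first criterion in (1) has this form in every finite system with costs in $[0,1]$. Take $\varphi_T=\frac1T\sum_{t\le T}\mathbb E[c(S_t,A_t)\mid O_{1:t},A_{1:t}]$. So, once auxiliary agents are optimized out, Theorem 3 describes exactly the $[0,1]$-valued functionals generated in this way.

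**Theorem 4.** *Let $v$ be any behavioral coordination policy of a finite system $\mathcal J$. There is an extension of $\mathcal J$ in which every mechanism $x$ satisfies*
$$C(x)\ge\tfrac12+\tfrac12\big\|\mathbf p(\underline x)-\mathbf p(v)\big\|_{TV},$$
*with equality when $x$ is truthful. The optimal cost is $1/2$, it is attained, and every optimal $x$ has $\mathbf p(\underline x)=\mathbf p(v)$.*

*Proof.* Let $E_1,E_2,\dots$ list all events that depend on a finite initial segment of the play, each one infinitely often. Apply Theorem 3 to
$$\varphi_j=\tfrac12\big(1+\mathbb 1_{E_j}-\mathbf p(v)(E_j)\big).$$
These events form an algebra that generates the Borel $\sigma$-algebra. Therefore
$$\limsup_j\big(\mathbf p(\underline x)(E_j)-\mathbf p(v)(E_j)\big)=\sup_{E\text{ Borel}}\big(\mathbf p(\underline x)(E)-\mathbf p(v)(E)\big)=\|\mathbf p(\underline x)-\mathbf p(v)\|_{TV}.$$
By Proposition 1, some mechanism generates $\mathbf p(v)$, so the value $1/2$ is attained. ∎

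Consequently, a class of mechanisms for the original agents can approach the optimum in every extension only if its laws are dense, in total variation, among those of all behavioral coordination policies. In this sense the class identified in [1] cannot be reduced.

**Corollary 1.** *Let $0=b_0\le b_1\le\cdots$ be integers with $b_t-b_{t-1}\le2^t$. There is a finite four-agent system in which every optimal mechanism has $\beta_t\ge b_t$ for all $t$, and some optimal mechanism has $\beta_t=b_t$ for all $t$.*

*Proof.* In $\mathcal J$, let agent 1 see i.i.d. fair bits and let agent 2 see nothing. Both have binary actions that do not affect the dynamics. Number the nonempty binary words by $\iota$ as in Section IV, and select $b_t-b_{t-1}$ words of each length $t$.

Let $\Phi_w$ be independent fair bits for the selected words, and zero for the others. Put $W_t=(\Phi_w)_{|w|=t}$. Agent 1 plays $\Phi_w$ after observing $w$, and agent 2 plays $\Phi_w$ at time $\iota(w)$. This mechanism has budget $b_t$. Apply Theorem 4 to a coordination policy with the same law. With truthful custodians, the mechanism is then optimal.

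Now take any optimal mechanism, and define $\Phi_w:=A^{(2)}_{\iota(w)}$, a function of $(W,\zeta^{(2)})$. By Theorem 4, the play has the law just described. Agent 1 observes each word $w$ of length $s$ with positive probability, independently of $W$ and the seeds. Hence
$$\Phi_w=g_s^{(1)}\big(w,W_{1:s},\zeta^{(1)}\big)\quad\text{almost surely.}$$
Integrating out $\zeta^{(1)}$ shows that $\Phi_w$ is almost surely a function of $W_{1:s}$. So $W_{1:t}$ determines $b_t$ independent fair bits, and $\beta_t\ge b_t$. ∎

**Remark 3.** In Corollary 1, each custodian can be split into several agents, each of whom sees and reports one bit of every packet. Splitting adds no new behavior, and truthful reporting remains possible. Taking $b_t=2^{t+1}-2$ gives a system with only binary observations and actions in which Proposition 1 is tight up to a constant factor.

## VI. Conclusion

We studied the common randomness that a finite unconstrained team needs under the long-run average cost criterion, and showed the following:

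- *i)* with $M$-valued observations, the worst-case requirement has exponential growth rate exactly $M$, already for two agents (Proposition 1 and Theorem 2);
- *ii)* every behavioral coordination policy is, up to equality of occupation measures, the only optimal behavior in some finite extension (Theorems 3 and 4);
- *iii)* every integer budget sequence with increments between $0$ and $2^t$ is the exact requirement of a finite system (Corollary 1).

These are worst-case results. The systems are large, have an absorbing alarm, and expose a shortage of randomness only after a long delay. The order of limit and expectation in (1) also matters: the expectation of a pathwise average is linear in the mixture, so pure profiles suffice for that criterion. We leave open whether $\delta$ can be removed from Theorem 2 with only two agents.
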